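# Universality Implies Trainability: An Optimal Control Analysis of Discrete-Weight Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study residual networks whose layers come from a fixed finite set, as happens when the width is fixed and the weights are binary or ternary. Controllability theory shows that such networks can fit arbitrary data when they are deep enough, but not that training finds the weights. We prove that a penalized method of successive approximations (MSA) finds them in polynomial time, for every smooth, sign-symmetric architecture that is universal in the $C^1$ sense. The initialization is random and independent of the data. For regularized least squares at depth $T$, the MSA stops after $O(\sqrt T)$ iterations, in whatever order the layers are updated. Its error then exceeds that of any given smooth function by $O(T^{-1/15})$, for every sample size. A second theorem covers problems in which the states must move a distance of order one. As an application, a network with two state coordinates and five binary parameters per layer is trained to fit any separated data set in polynomial time.

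## 1. Introduction

A residual network of depth $T$ can be read as a control system
$$x_{t+1}=x_t+hV_{\theta_t}(x_t),\qquad \theta_t\in\Theta,$$
in which one sequence of weights must steer all the samples. Li and Hao (2018) used the control viewpoint to train networks for which $\Theta$ is finite. Their algorithm, a penalized method of successive approximations (MSA), changes a weight when this raises a Hamiltonian by more than a threshold. They closed with two questions: when does a maximum principle hold for discrete weights, and does the algorithm converge?

These questions are sharpest at fixed width. The network then contains a bounded number of distinct neurons, however deep it is, so it can fit a large data set only through composition. Controllability theorems show that composition is enough (Cuchiero et al., 2020; Agrachev and Sarychev, 2022). Convergence theorems, however, typically assume layers so wide that a single one can move all the samples independently. Gassiat and Suciu (2024) point out this gap and ask whether the controls that exist at large depth can be found by training.

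In this paper, we show that the MSA finds them for every smooth, sign-symmetric universal architecture. We initialize the network with random weight sequences, each followed by its mirror image. The resulting network is close to the identity. We prove that its linearization nevertheless reproduces every smooth vector field, with bounded coefficients and an error of $1/T$ (Theorem 1). It follows that a penalized maximum principle is necessary for optimality, certifies a small error, and is reached by the MSA in polynomial time (Theorem 2). A single front-to-back sweep also solves problems that require large displacements (Theorem 3).

Sec. 2 sets up the problem and Sec. 3 states the main results. Sec. 4 applies them to binary and ternary networks. Secs. 5 and 6 discuss earlier work and open questions. The remaining proofs are in Appendices A–E.

We write $B_R$ for the closed ball of radius $R$ about the origin. The norm $\Vert\cdot\Vert_{C^k(B)}$ is the largest supremum on $B$ of the operator norms of the derivatives of orders $0,\dots,k$. The domain is the whole space unless one is specified. The flow of a vector field $V$ is $e^{\tau V}$, and its pullback by a diffeomorphism $g$ is $g^*V=(Dg)^{-1}V\circ g$.

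## 2. The Control Problem at Fixed Width

An *architecture* consists of a dimension $d\ge2$, a finite subset $\Theta$ of a Euclidean space with $|\Theta|\ge2$, and vector fields $V_\theta$ on $\mathbb R^d$ indexed by $\theta\in\Theta$. It does not change with the depth or the data. Let $m_-$ and $m_+$ be the smallest and largest values of $\Vert\theta-\theta'\Vert^2$ over distinct $\theta,\theta'\in\Theta$. We assume throughout:

- **(A1)** Each $V_\theta$ is $C^\infty$. For some $K\ge1$, we have $\Vert V_\theta(0)\Vert\le K$ and $\Vert D^jV_\theta\Vert\le K$ everywhere, for $j=1,2,3$.
- **(A2)** There is an involution $\theta\mapsto\bar\theta$ of $\Theta$ with $V_{\bar\theta}=-V_\theta$.

The depth $T$ is a power of $8$, and $h=T^{-2/3}$. Given inputs $x_{1,0},\dots,x_{S,0}$, we minimize
$$J(\boldsymbol\theta)=\Phi(x_{1,T},\dots,x_{S,T})+\sum_{t=0}^{T-1}L_t(\theta_t)$$
over $\boldsymbol\theta\in\Theta^T$, subject to
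$$x_{s,t+1}=f(x_{s,t},\theta_t),\qquad f(x,\theta):=x+hV_\theta(x).\tag{1}$$

### 2.1. A Penalized Maximum Principle

The co-states associated with $\boldsymbol\theta$ are
$$p_{s,T}=-\nabla_s\Phi,\qquad p_{s,t}=D_xf(x_{s,t},\theta_t)^\top p_{s,t+1},\tag{2}$$
where $\nabla_s$ is the gradient in the $s$-th argument. The summed Hamiltonian of layer $t$ is
$$H_t(\theta)=\sum_{s=1}^Sp_{s,t+1}\cdot f(x_{s,t},\theta)-L_t(\theta).$$
The discrete maximum principle (Halkin, 1966) needs a convexity assumption that finite weight sets do not satisfy. We use instead the condition
$$H_t(\theta)-H_t(\theta_t)\le\rho\Vert\theta-\theta_t\Vert^2\qquad\text{for all }\theta\in\Theta.\tag{3}$$
A layer at which (3) fails is *violated*. We call $\boldsymbol\theta$ a *$\rho$-extremal* if no layer is violated.

For large $\rho$, condition (3) is trivially necessary and says nothing. The task is to find a $\rho$ for which it is necessary and also forces the error to be small.

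### 2.2. The Universality Assumption

Let $\mathcal G$ be the group of finite compositions of the flows $e^{\tau V_\theta}$. Our last assumption is purely qualitative.

- **(A3)** On every ball, every smooth orientation-preserving diffeomorphism of $\mathbb R^d$ is a $C^1$ limit of elements of $\mathcal G$.

It can be checked on the linear space $\mathcal X=\operatorname{span}\{g^*V_\theta:g\in\mathcal G,\ \theta\in\Theta\}$.

**Proposition 1.** *Under (A1) and (A2), the following are equivalent.*

1. *Assumption (A3) holds.*
2. *$\mathcal X$ is dense in $C^0(B;\mathbb R^d)$ for every ball $B$.*
3. *$\mathcal X$ is dense in $C^r(B;\mathbb R^d)$ for every ball $B$ and every $r$.*

*They hold if the Lie algebra generated by the $V_\theta$ is uniformly dense on every ball.*

*Proof.* See Appendix A. ∎

Sec. 4 verifies (A1)–(A3) for binary and ternary networks of every width.

## 3. Convergence of the Method of Successive Approximations

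The algorithm below is update (15) of Li and Hao (2018), with their parameter $\rho_{k,t}$ equal to $\rho$ on the selected layers and infinite on the others.

> **Algorithm 1 (Penalized MSA).** Start from $\boldsymbol\theta^0$ and repeat:
> 1. Compute the states (1) and the co-states (2).
> 2. If no layer is violated, stop.
> 3. Select a nonempty set of violated layers. In each of them, replace $\theta_t$ by a maximizer of $H_t(\theta)-\rho\Vert\theta-\theta_t\Vert^2$.

One iteration takes $O(ST)$ arithmetic operations and evaluations of $V_\theta$ and $DV_\theta$.

### 3.1. The Mirrored Initialization

A *letter* is a pair $(\theta,j)$ with $\theta\in\Theta$ and $j\in\{1,2,\dots\}$. It stands for the flow $e^{2^{-j}V_\theta}$ and is written into the network as $\lceil2^{-j}/h\rceil$ consecutive layers with weight $\theta$. A random letter equals $(\theta,j)$ with probability $2^{-j}/|\Theta|$. Set
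$$\ell=\Big\lceil\frac{\log T}{2500K}\Big\rceil,\qquad\gamma=\frac1{5000K}.$$

To form a *loop*, write out $\ell$ independent random letters. Then append the same layers in reverse order, with every $\theta$ replaced by $\bar\theta$. The initialization $\boldsymbol\theta^0$ is obtained by appending independent loops until the next one does not fit. Any remaining layers are filled with two-layer loops $(\theta,\bar\theta)$.

A *word* $w$ is a finite sequence of letters. Let $g_w\in\mathcal G$ be the composition of its flows, with the first letter acting first, and let $\pi(w)$ be the product of the probabilities of its letters. Suppose that a loop begins with $w$ and continues with weight $\theta$. Changing one of these next layers to $\bar\theta$ moves the output of the network by approximately $-2h\,g_w^*V_\theta$. The MSA therefore has access to the fields
$$\mathcal D_T=\{g_w^*V_\theta:\ \pi(w)\ge T^{-\gamma},\ \theta\in\Theta\}.$$
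By (A2), $\mathcal D_T=-\mathcal D_T$. The words involved have only $O(\log T)$ letters, but they suffice.

**Theorem 1 (Short words span all smooth fields).** *Assume (A1)–(A3) and fix $R>0$. There are $r$, $C$ and $T_0$, depending only on the architecture and $R$, with the following property. For $T\ge T_0$ and every vector field $Y$ with $\Vert Y\Vert_{C^r}\le1$, there are real coefficients $c_E$ such that*
$$\sum_{E\in\mathcal D_T}|c_E|\le C,\qquad\Big\Vert Y-\sum_{E\in\mathcal D_T}c_EE\Big\Vert_{C^0(B_R)}\le\frac1T .$$

*Proof.* Finitely many pullbacks account for the low frequencies of $Y$. Locally expanding words shrink the $C^r$ norm of what remains, and the argument is then repeated. See Appendix B. ∎

### 3.2. Convergence in Any Order

Consider inputs $a_s\in\mathbb R^{d-1}$ with $\Vert a_s\Vert\le1$ and labels $y_s\in[-1,1]$. We set $x_{s,0}=(a_s,0)$ and predict $\hat y_s=\lambda[x_{s,T}]_d$, a fixed multiple of the last coordinate. The objective is the square loss with a small decay toward the initial weights:
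$$\Phi=\frac1{2S}\sum_{s=1}^S(\hat y_s-y_s)^2,\qquad L_t(\theta)=2\rho\Vert\theta-\theta^0_t\Vert^2,\qquad\lambda=T^{1/4},\qquad\rho=T^{-1/2}.\tag{4}$$

**Theorem 2 (Maximum principle and convergence).** *Assume (A1)–(A3). There are $r$, $C$ and $T_0$, depending only on the architecture, with the following property. For $T\ge T_0$, with probability at least $1-1/T$ over $\boldsymbol\theta^0$, the statements below hold for problem (4), simultaneously for all $S$ and all data.*

1. *Every global minimizer of $J$ is a $\rho$-extremal with $J\le1$.*
2. *Every $\rho$-extremal with $J\le1$ satisfies, for every $F\in C^r(\mathbb R^{d-1})$,*
$$\frac1S\sum_s(\hat y_s-y_s)^2\le\frac1S\sum_s(F(a_s)-y_s)^2+C\,(1+\Vert F\Vert_{C^r})\,T^{-1/15}.\tag{5}$$
3. *Suppose that Algorithm 1 selects at most $T^{1/4}$ layers per iteration, in any manner. Then $J$ decreases at every iteration, and the algorithm stops within $C\sqrt T$ iterations at a $\rho$-extremal with $J\le1$.*

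*Proof.* See Appendices C and D. ∎

Neither the width nor the depth has to grow with $S$, and the data need not be random. Differences of the Hamiltonian have natural scale $\lambda h=T^{-5/12}$, so the penalty in (3) is small in comparison.

### 3.3. Large Displacements

In Theorem 2, the gain $\lambda$ lets the network fit the labels while its input-output map stays near the identity. We now remove the gain. The price is a fixed order of updates. A *sweep* visits $t=0,\dots,T-1$ once and performs step 3 of Algorithm 1 at layer $t$ if it is violated. States and co-states are recomputed after every change.

Let $L_t=0$, and let $\Phi\ge0$ be any $C^1$ function of $z=(z_1,\dots,z_S)$ that satisfies the following for some $R>0$ and $G\ge1$.

- **(B1)** $\Phi(x_{1,0},\dots,x_{S,0})\le1$, and $\{\Phi\le2\}\subset B_R^S$.
- **(B2)** For $z,z'\in B_{R+2}^S$,
$$\sum_s\Vert\nabla_s\Phi(z)\Vert\le G,\qquad\sum_s\Vert\nabla_s\Phi(z)-\nabla_s\Phi(z')\Vert\le G\max_s\Vert z_s-z_s'\Vert.$$

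Write $\Phi'(z;Y)=\sum_s\nabla_s\Phi(z)\cdot Y(z_s)$ for the derivative of $\Phi$ when all outputs move along a field $Y$.

**Theorem 3 (One sweep).** *Assume (A1)–(A3) and fix $R$. There are $r$, $C$ and $T_0$, depending only on the architecture and $R$, such that the following holds for $T\ge T_0$ with probability at least $1-1/T$. Take any $S$, inputs and cost satisfying (B1) and (B2) with $G\le T^{1/4}$, and set*
$$\eta=\sqrt G\,T^{-1/8},\qquad\rho=h\eta/m_+ .$$
*Then the sweep never increases $\Phi$, and it passes through weights whose outputs $z$ satisfy $\Phi(z)\le2$ and*
$$|\Phi'(z;Y)|\le C\eta\Vert Y\Vert_{C^r}\qquad\text{for every }C^r\text{ field }Y.\tag{6}$$

*Proof.* See Appendix E. ∎

The algorithm chooses among finitely many layers, yet (6) is approximate stationarity with respect to every smooth layer.

For regression, write $z_s=(u_s,v_s)\in\mathbb R^{d-1}\times\mathbb R$, start from $(a_s,0)$, and predict $v_s$. With the soft maximum $\operatorname{smax}_s c_s=\beta^{-1}\log(S^{-1}\sum_se^{\beta c_s})$, take
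$$\Phi(z)=\operatorname{smax}_s\big[(v_s-y_s)^2\big]+\operatorname{smax}_s\big[\mu\Vert u_s-a_s\Vert^2\big].\tag{7}$$
The second term keeps the network from merging distant inputs.

**Corollary 1.** *Assume (A1)–(A3), and let $r$ be given by Theorem 3 for $R=4$. Let $0<\varepsilon\le1\le M$, and suppose that some $F$ with $\Vert F\Vert_{C^r}\le M$ satisfies $|F(a_s)-y_s|\le\varepsilon/8$ for all $s$. Set*
$$\beta=4\varepsilon^{-2}\log(2S),\qquad\mu=192M^2\varepsilon^{-2},\qquad G=400\beta\mu^2 .$$
*If $T\ge C(M^6\varepsilon^{-10}\log(2S))^4$, where $C$ depends only on the architecture, then with probability at least $1-1/T$ the sweep for (7) reaches $\max_s|v_s-y_s|\le\varepsilon$.*

*Proof.* See Appendix E. ∎

One stops the sweep as soon as this accuracy is reached.

**Remark 1.** Corollary 1 fails if $\boldsymbol\theta^0$ is replaced by independent uniform weights. For every architecture and every $\varepsilon<1$, there is a data set of size $|\Theta|+1$ on which, with probability tending to one as $T\to\infty$, the sweep changes no weight and the largest error is $1-o(1)$. Appendix E gives the proof.

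## 4. Residual Networks with Binary and Ternary Weights

Consider the layers
$$V_\theta(x)=A\,\sigma(Wx+b),\qquad\theta=(A,W,b)\in\mathcal Q^{d\times n}\times\mathcal Q^{n\times d}\times\mathcal Q^n,\tag{8}$$
where $\mathcal Q=\{-1,1\}$ or $\mathcal Q=\{-1,0,1\}$.

**Proposition 2.** *Let $\sigma$ be tanh, the logistic sigmoid, softplus, GELU or SiLU. For all $d\ge2$ and $n\ge1$, architecture (8) satisfies (A1)–(A3), with $\bar\theta=(-A,W,b)$.*

*Proof.* See Appendix A. ∎

The convergence proofs test (3) only at $\theta_t^0$ and $\bar\theta_t^0$. They therefore remain valid if $W$ and $b$ keep their initial values and only $A$ is trained. The maximization is then an entrywise threshold rule, as in the binary and ternary algorithms of Li and Hao.

### 4.1. Fitting Arbitrary Data

Take binary weights with $d=2$ and $n=1$. Each layer has one neuron and five binary parameters.

**Corollary 2.** *Consider $S$ points in the unit ball of $\mathbb R^{d_{\rm in}}$ at pairwise distances at least $\delta$, with arbitrary labels in $[-1,1]$. Let $a_s$ be the projection of the $s$-th point on a common uniformly random unit vector. For a depth $T$ polynomial in $S$, $d_{\rm in}$, $1/\delta$ and $1/\varepsilon$, the algorithm of Theorem 2 fits every label to within $\varepsilon$ with probability at least $0.98$. It uses $O(ST^{3/2})$ operations.*

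*Proof.* The projection of a fixed unit vector has absolute value at most $c$ with probability at most $c\sqrt{d_{\rm in}}$. By a union bound, with probability at least $0.99$ the $a_s$ are separated by $\delta'=\delta/(50S^2\sqrt{d_{\rm in}})$. A sum of disjoint bumps then interpolates the labels with $\Vert F\Vert_{C^r}\le C\delta'^{-r}$. Choose $T\ge\max(T_0,100)$ so that the right side of (5) is at most $\varepsilon^2/S$. ∎

### 4.2. Learning from Samples

**Corollary 3.** *Let $(a_s,y_s)$ be independent samples from any distribution with $\Vert a\Vert\le1$ and $|y|\le1$. Train any fixed architecture from Proposition 2 as in Theorem 2, and clip its predictions to $[-1,1]$. If $T\to\infty$ and $T/S\to0$, the population square error converges in probability to the Bayes error.*

*Proof.* Clipping does not increase the training error. There are at most $|\Theta|^T$ networks, so Hoeffding's inequality and a union bound show that their training and population errors differ uniformly by $o(1)$ in probability. Apply (5) with a fixed smooth, compactly supported $F$ that is arbitrarily close to $\mathbb E[y\mid a]$ in mean square. ∎

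## 5. Discussion and Related Work

Theorem 2 is the main result. For residual networks of fixed width, it supplies both a maximum principle for discrete weights and a convergence proof. Its only assumption on expressivity is qualitative, and it requires no choice of which finite family of layers is used.

The results have limits. The constants $r$, $C$ and $T_0$ come from compactness and are not explicit, and we have not tried to optimize the exponents. The layers must be smooth, which excludes ReLU. We use full batches and limit the number of simultaneous updates. We therefore do not cover the batch-normalized networks or the threshold heuristic in the experiments of Li and Hao.

The MSA is classical in optimal control (Chernousko and Lyubushin, 1982). Penalized Hamiltonians and forward updates appear in Sakawa and Shindo (1980), and Li et al. (2018) brought the method to deep learning. Scagliotti (2023) trains networks built from a fixed family of vector fields, with real controls, by gradient and maximum-principle methods. These works do not show that fixed-width training attains small error on arbitrary data. For quantized weights, H. Li et al. (2017) prove convergence bounds under convexity assumptions.

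The existence of good weights is better understood. Besides the works cited in the introduction, see Li, Lin and Shen (2023) and Ruiz-Balet and Zuazua (2023) for real weights, and Cai (2024) for a finite set of flow maps. Cheng et al. (2026) identify the minimal time needed for approximation with a geodesic distance. Our concern is whether a local algorithm finds such weights.

Global convergence is known for networks whose width grows with the sample size (Du et al., 2019; Barboni et al., 2022). For narrow systems, the closest result we know is that of Gassiat and Suciu (2024). They prove convergence of gradient flow from a Brownian initialization when the fields span every direction or are bracket-generating and nilpotent of step two. With a fixed finite set of layers, the order of the brackets needed to control $S$ samples tends to infinity with $S$, so these cases do not cover growing data sets. We use a different algorithm and initialization, and we do not settle their question for gradient flow. To our knowledge, no earlier result gives polynomial-time training on arbitrary separated data with a fixed finite set of layers.

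Several ideas in the proofs are borrowed:

- Linearizing around a loop is the return method of Coron (1992). Sontag (1995) steers driftless systems by repeated corrections around generic loops, and his scheme is the closest ancestor of our sweep.
- The fields $g^*V_\theta$ come from the orbit theorem of Sussmann (1973).
- The contraction estimate in Appendix B is of the type introduced by Lasota and Yorke (1973). DeWitt and Dolgopyat (2025) use related estimates for random diffeomorphisms.
- The gain $\lambda$ is the scaling of lazy training (Chizat et al., 2019).
- Huang et al. (2018) train residual blocks sequentially under a weak learning assumption. In our setting, Theorem 1 proves the corresponding property.

## 6. Conclusion and Outlook

For smooth residual networks with a finite, sign-symmetric set of layers, universality in the $C^1$ sense implies trainability in polynomial time. A random mirrored initialization makes the directions created by composition visible to the Hamiltonian, and the MSA exploits them.

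It would be useful to have explicit values of $r$ and $C$ for architecture (8), and to treat ReLU layers and volume-preserving layers. It also remains open whether the large displacements of Theorem 3 can be achieved with the arbitrary update order of Theorem 2.

# Appendix

Below, $C$ and the constants implicit in $O(\cdot)$ may depend on the architecture, on $R$ and on $r$. Except in the proof of Remark 1, they do not depend on $T$, $S$ or the data.

## A. Proofs of Propositions 1 and 2

Let $\mathcal Y$ be the closure of $\mathcal X$ under locally uniform convergence of all derivatives. It is invariant under pullback by $\mathcal G$. If $U=g^*V_\theta$, then $e^{\tau U}=g^{-1}\circ e^{\tau V_\theta}\circ g$ lies in $\mathcal G$. Differentiating $(e^{\tau U})^*Y$ at $\tau=0$ gives $[U,Y]\in\mathcal Y$ for all $Y\in\mathcal Y$. By linearity and continuity, $\mathcal Y$ is a Lie algebra. It contains the Lie algebra generated by the $V_\theta$, so density of that algebra implies statement 2 of Proposition 1.

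### A.1. Proof of Proposition 1

*1 implies 2.* Let $\mathcal Y_0$ be the locally uniform closure of $\mathcal X$. By (A3), it is invariant under pullback by every smooth orientation-preserving diffeomorphism.

Choose $\theta$ and $a$ with $V_\theta(a)\ne0$. For a rotation $O$ and $\varphi(x)=a+\epsilon Ox$, we have $\epsilon\varphi^*V_\theta\to O^{-1}V_\theta(a)$ as $\epsilon\downarrow0$. Hence the constant field $\partial_1$ lies in $\mathcal Y_0$.

For smooth compactly supported $Z$, differentiating $(e^{\tau Z})^*\partial_1$ at $\tau=0$ gives $\partial Z/\partial x_1\in\mathcal Y_0$. On a given ball, every smooth field has this form.

*2 implies 3.* Fix a closed ball $B$ and a smooth field $Y$. By compactness, there are fields $U_1,\dots,U_k$ of the form $g^*V_\theta$ that span $\mathbb R^d$ at every point near $B$. Put
$$g_\tau=e^{\tau_kU_k}\circ\dots\circ e^{\tau_1U_1}\in\mathcal G.$$
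For $\tau$ in a small neighborhood of zero, $\tau\mapsto g_\tau(x)$ is a submersion for all $x$ near $B$. Let $\zeta$ be a smooth probability density with compact support in that neighborhood, and define
$$\mathcal AZ=\int\zeta(\tau)\,g_\tau^*Z\,d\tau .$$

The submersion property gives smooth functions $\alpha_{ij}(\tau,x)$ with $\partial_{x_i}g_\tau=\sum_j\alpha_{ij}\partial_{\tau_j}g_\tau$. Each $x$-derivative of $Z(g_\tau(x))$ can thus be replaced by $\tau$-derivatives and removed by integration by parts. Consequently
$$\Vert\mathcal AZ\Vert_{C^r(B)}\le C_{r,\zeta}\Vert Z\Vert_{C^0(B')}$$
for a larger ball $B'$.

Take $Z_i\in\mathcal X$ converging uniformly to $Y$ on $B'$. Riemann sums show that $\mathcal AZ_i\in\mathcal Y$, and the estimate gives $\mathcal AZ_i\to\mathcal AY$ in $C^r(B)$. Finally, $\mathcal AY\to Y$ in $C^r(B)$ as the support of $\zeta$ shrinks to zero.

*3 implies 1.* A smooth orientation-preserving diffeomorphism $\varphi$ is smoothly isotopic to the identity. Indeed, $\tau^{-1}(\varphi(\tau x)-\varphi(0))$ joins a translate of $\varphi$ to $D\varphi(0)$, and $GL^+(d)$ is connected. So $\varphi$ is the time-one map of a smooth time-dependent field.

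Fix a ball, and a larger ball that contains the trajectories from it in its interior. Freeze the field on short time intervals, and replace each frozen field by an element of $\mathcal X$ that is $C^2$-close to it on the larger ball. By continuous dependence, the time-one map changes arbitrarily little in $C^1$ on the first ball.

Each element of $\mathcal X$ is a linear combination of fields whose flows lie in $\mathcal G$. The Lie–Trotter formula, applied to these fields and their variational equations, approximates its flow in $C^1$ by elements of $\mathcal G$. ∎

### A.2. Proof of Proposition 2

Assumptions (A1) and (A2) are immediate. We show that $\mathcal Y$ contains all polynomial fields, which gives (A3) by Proposition 1.

Choose a basis $w_1,\dots,w_d$ of $\mathbb R^d$ consisting of sign vectors, and use the coordinates $y_i=w_i\cdot x$. Subtracting two layers that differ in one entry of $A$ shows that $\sigma(\pm y_i\pm1)\partial_j\in\mathcal Y$ for all $i,j$ and all signs. Define the closed subspaces
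$$\mathcal U_{ij}=\{\psi\in C^\infty(\mathbb R):\psi(y_i)\partial_j\in\mathcal Y\}.$$
By the Hahn–Banach theorem, $\mathcal U_{ij}=C^\infty(\mathbb R)$ unless a nonzero compactly supported distribution annihilates it.

*Constant fields.* The sigmoid satisfies $\sigma(y)+\sigma(-y)=1$. Softplus, GELU and SiLU satisfy $\sigma(y)-\sigma(-y)=y$, so both $y+1$ and $y-1$ lie in $\mathcal U_{ij}$. In these cases $1\in\mathcal U_{ij}$.

For tanh, take $i\ne j$ and $\psi(y)=\tanh(y+b)$ with $b=\pm1$. Since
$$[\psi(y_i)\partial_i,\ \psi^k(y_i)\partial_j]=k(\psi^k-\psi^{k+2})(y_i)\,\partial_j,$$
all odd powers of $\psi$ lie in $\mathcal U_{ij}$. By polynomial approximation, so do all smooth functions that are odd about $-b$. An annihilating distribution is therefore even about both $1$ and $-1$. It is periodic and compactly supported, hence zero.

Thus $\partial_j\in\mathcal Y$ for every $j$ and each of the five activations.

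*Functions of one coordinate.* Brackets with $\partial_i$ show that every $\mathcal U_{ij}$ contains all derivatives of $\sigma(y+1)$. We now use a standard duality argument (cf. Hornik, 1991). Let $\nu$ annihilate $\mathcal U_{ij}$. Since $\sigma$ is holomorphic in a strip, the function $c\mapsto\langle\nu,\sigma(\cdot+c)\rangle$ is real analytic. All its derivatives vanish at $c=1$, so it is zero.

Differentiate twice and take Fourier transforms. As $\sigma''$ is a nonzero Schwartz function, the entire function $\hat\nu$ vanishes on an interval, so $\nu=0$. Hence $\mathcal U_{ij}=C^\infty(\mathbb R)$ for all $i,j$.

*Products.* Suppose that the monomials $m,m'$ do not involve $y_j$, and that $m\partial_j,m'\partial_j\in\mathcal Y$. Then
$$[m\partial_j,\ y_j^{k+1}\partial_j]=(k+1)my_j^k\partial_j,\qquad[m\partial_j,\ m'y_j\partial_j]=mm'\partial_j .$$
Starting from powers of single coordinates, these identities produce every monomial field. ∎

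## B. Proof of Theorem 1

Write $B=B_R$. Dyadic durations are dense, so every element of $\mathcal G$ is a limit of maps $g_w$, locally uniformly with all derivatives. We may therefore use words in (A3) and in Proposition 1.

**Step 1: expanding words.** For $a\in B$, the map
$$\varphi_a(x)=\frac{4(x-a)}{\sqrt{1+64\Vert x-a\Vert^2/R^2}}+\frac{x-a}8$$
is an orientation-preserving diffeomorphism of $\mathbb R^d$. It sends $B$ into $B_{3R/4}$, and $D\varphi_a(a)=\frac{33}8I$.

By (A3) and compactness, there are words $w_1,\dots,w_N$, with maps $g_i=g_{w_i}$, and bounded open sets $O_i$ covering $B$, such that
$$g_i(B)\subset B,\qquad\Vert(Dg_i)^{-1}\Vert\le\tfrac12\ \text{ on }O_i .$$
Choose $\chi_i\in C_c^\infty(O_i)$ with values in $[0,1]$ and $\sum_i\chi_i=1$ on $B$. Let $B'$ be a closed ball containing all the $O_i$. Let $L\ge2$ bound $\Vert Dg_i\Vert$ and $\Vert(Dg_i)^{-1}\Vert$ on $B'$, and put $\pi_0=\min_i\pi(w_i)<1$.

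None of these choices involves $r$. We now fix $r\ge1$ so large that $\kappa:=4NL2^{-r}$ satisfies
$$\kappa L\le\pi_0^{2/\gamma}.\tag{9}$$
In particular, $\kappa\le1/2$.

For a field $Z$, put $Z_i=(\chi_i\,Dg_i\,Z)\circ g_i^{-1}$, so that $g_i^*Z_i=\chi_iZ$. In the derivatives of $Z_i$ up to order $r$, only one term involves $D^rZ$, and it contains $r$ factors $(Dg_i)^{-1}$. Hence
$$\Vert Z_i\Vert_{C^r}\le L2^{-r}\Vert Z\Vert_{C^r(B')}+C_r\Vert Z\Vert_{C^{r-1}(B')}.\tag{10}$$

**Step 2: removing low frequencies.** Let $\epsilon=\min(1,L2^{-r}/C_r)$, and suppose that $\Vert Y\Vert_{C^r}\le1$. Mollifying $Y$ at scale $\epsilon/2$ changes it by at most $\epsilon/2$ in $C^{r-1}$ and does not increase its $C^r$ norm.

The mollified fields form a bounded set in $C^{r+1}$, hence a precompact set in $C^r(B')$. By Proposition 1, each of them is within $\epsilon/2$ in $C^r(B')$ of one of finitely many fixed linear combinations of fields $g_w^*V_\theta$. Call the finitely many fields that occur $U_j$. Then
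$$Y=\sum_jc_jU_j+Z,\qquad\sum_j|c_j|\le C_1,\qquad\Vert Z\Vert_{C^r(B')}\le3,\qquad\Vert Z\Vert_{C^{r-1}(B')}\le\epsilon,$$
where $C_1$ does not depend on $Y$.

By (10) and homogeneity, every $Y$ with finite $C^r$ norm has a decomposition on $B$ of the form
$$Y=\sum_jc_jU_j+\sum_ig_i^*Z_i,\qquad\sum_j|c_j|\le C_1\Vert Y\Vert_{C^r},\qquad\sum_i\Vert Z_i\Vert_{C^r}\le\kappa\Vert Y\Vert_{C^r}.\tag{11}$$

**Step 3: iteration.** Since $g_i(B)\subset B$, we may apply (11) to each $Z_i$ and pull the result back by $g_i$. After $n$ rounds, a field with $\Vert Y\Vert_{C^r}\le1$ is expressed on $B$ as a combination of the fields
$$(g_{i_k}\circ\dots\circ g_{i_1})^*U_j,\qquad0\le k<n,\tag{12}$$
plus a remainder. The absolute values of the coefficients sum to at most $C_1\sum_k\kappa^k\le2C_1$. Each pullback increases the supremum norm on $B$ by a factor of at most $L$, so the remainder is at most $(\kappa L)^n$.

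Take $n=\lceil\gamma\log T/(2\log(1/\pi_0))\rceil$. By (9), the remainder is at most $1/T$. For $k<n$, the word $w_{i_1}\cdots w_{i_k}$ has probability at least $T^{-\gamma/2}$. For large $T$, so do the finitely many words that define the $U_j$. All the fields (12) therefore belong to $\mathcal D_T$. ∎

## C. Estimates for the Initial Network

We take $T$ large enough that $hK\le1/2$. Every layer is then a diffeomorphism of $\mathbb R^d$.

**Lemma 1.** *Let $Q$ be a composition of $n$ layers, let $\tilde Q$ be the composition of the corresponding flows $e^{hV_{\theta_t}}$, and put $\tau=nh$. On a fixed ball, the $C^2$ norms and the inverse Jacobians of $Q$ and $\tilde Q$ are bounded by $Ce^{2K\tau}$, and*
$$\Vert Q-\tilde Q\Vert_{C^2}\le Cnh^2e^{6K\tau}.$$

*Proof.* Along the flows, the value $X_0$ and the first two spatial derivatives $X_1,X_2$ solve
$$\dot X_0=V(X_0),\qquad\dot X_1=DV(X_0)X_1,\qquad\dot X_2=DV(X_0)X_2+D^2V(X_0)[X_1,X_1].$$
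Along the layers, they follow the Euler scheme for this system. In both cases, (A1) gives
$$1+\Vert X_0\Vert\le Ce^{K\tau},\qquad\Vert X_1\Vert\le e^{K\tau},\qquad\Vert X_1^{-1}\Vert,\ \Vert X_2\Vert\le e^{2K\tau}.$$
The local truncation error in $X_j$ is thus at most $Ch^2e^{(j+1)K\tau}$.

The system is triangular, so we can bound the errors $\epsilon_j$ in $X_j$ successively for $j=0,1,2$. Suppose that $\epsilon_i\le Che^{(2i+2)K\tau}$ for $i<j$. One step then multiplies $\epsilon_j$ by at most $1+hK$ and adds at most $Ch^2e^{(2j+1)K\tau}$. Since
$$\sum_{k<n}(1+hK)^k\le\min\{n,(hK)^{-1}\}\,e^{K\tau},$$
we obtain $\epsilon_j\le C\min\{nh^2,h\}e^{(2j+2)K\tau}$. ∎

We also use the following consequence of the chain rule.

**(∗)** Let $k\in\{1,2\}$. Suppose that maps $Q_i$ satisfy $\Vert Q_i-\mathrm{id}\Vert_{C^k(B_{R'})}\le\epsilon_i$, with $\sum_i\epsilon_i\le1/2$. Then their composition is within $8\sum_i\epsilon_i$ of the identity in $C^k(B_{R'-1/2})$.

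Let $P_t$ be the composition of the first $t$ layers of $\boldsymbol\theta^0$. Define
$$N_{t,\theta}=P_{t+1}^{-1}\circ f(\cdot,\theta)\circ P_t,\qquad E_{t,\theta}=(DP_{t+1})^{-1}\,(V_\theta-V_{\theta^0_t})\circ P_t .$$
For arbitrary weights $\boldsymbol\theta$, the variables $\xi_{s,t}=P_t^{-1}(x_{s,t})$ satisfy
$$\xi_{s,0}=x_{s,0},\qquad\xi_{s,t+1}=N_{t,\theta_t}(\xi_{s,t}),\qquad x_{s,T}=P_T(\xi_{s,T}).\tag{13}$$
If $\theta_t=\theta_t^0$, then $N_{t,\theta_t}=\mathrm{id}$ and $E_{t,\theta_t}=0$. Only the changed layers therefore move $\xi$. Put
$$\Lambda=T^{1/60},\qquad\omega=Th^2=T^{-1/3}.$$
We say that layer $t$ *carries* a field $E$ if $\Vert E_{t,\bar\theta^0_t}+2E\Vert_{C^0(B_{R+1})}\le\Lambda\omega$.

**Lemma 2.** *Fix $R$. For large $T$, the following hold, with all norms taken on $B_{R+1}$.*

*(a) $\Vert P_T-\mathrm{id}\Vert_{C^2}\le\Lambda\omega$, and $\Vert E\Vert_{C^1}\le\Lambda$ for every $E\in\mathcal D_T$.*

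*(b) For all $t$ and $\theta$,*
$$\Vert E_{t,\theta}\Vert_{C^1}\le\Lambda,\qquad\Vert N_{t,\theta}-\mathrm{id}\Vert_{C^1}\le\Lambda h,\qquad\Vert N_{t,\theta}-\mathrm{id}-hE_{t,\theta}\Vert_{C^0}\le\Lambda h^2,$$
$$\Vert(DP_{t+1}\circ N_{t,\theta})^{-1}DP_{t+1}-I\Vert_{C^0}\le\Lambda h .$$

*(c) With probability at least $1-1/T$, there are at least $T^{1/3}/\Lambda$ disjoint intervals of layers, called blocks, such that in each block every $E\in\mathcal D_T$ is carried by at least $1/(2h)$ layers.*

*Proof.* A loop has at most $\ell/h$ layers. On $B_{R+3}$, the factors $Ce^{2K\tau}$ and $Ce^{6K\tau}$ in Lemma 1 are therefore at most $\Lambda_0:=CT^{6/2500}$ for any part of a loop. Note that $\Lambda_0^6=o(\Lambda)$.

*(a)* The exact flows of a loop compose to the identity. A loop of $n$ layers is thus within $\Lambda_0nh^2$ of the identity in $C^2(B_{R+3})$. By (∗), the composition $\Pi$ of any initial run of complete loops satisfies
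$$\Vert\Pi-\mathrm{id}\Vert_{C^2(B_{R+2})}\le8\Lambda_0\omega.\tag{14}$$
This applies to $P_T$.

A word with $\pi(w)\ge T^{-\gamma}$ has at most $\gamma\log_2T\le\ell-1$ letters. Lemma 1 therefore gives $\Vert g_w^*V_\theta\Vert_{C^1}\le C\Lambda_0^4$.

*(b)* Each $P_t$ equals $Q\circ\Pi$, where $Q$ is part of one loop. Hence $\Vert P_t\Vert_{C^2}$ and $\Vert(DP_t)^{-1}\Vert$ are at most $C\Lambda_0$ on $B_{R+2}$. It follows that $\Vert E_{t,\theta}\Vert_{C^0}\le C_2\Lambda_0^2$ for a constant $C_2$, and that $\Vert E_{t,\theta}\Vert_{C^1}\le C\Lambda_0^4$.

Fix $\xi\in B_{R+1}$ and write $P=P_{t+1}$. The equation $N_{t,\theta}(\xi)=\xi+\zeta$ is equivalent to
$$\zeta=hE_{t,\theta}(\xi)-DP(\xi)^{-1}\big[P(\xi+\zeta)-P(\xi)-DP(\xi)\zeta\big].$$
For $\Vert\zeta\Vert\le2C_2\Lambda_0^2h$, the second term is $O(\Lambda_0^6h^2)$. The right side therefore maps this ball into itself, and Brouwer's theorem gives a solution in the ball. The solution is unique because $P$ is injective. This proves both $C^0$ bounds on $N_{t,\theta}$.

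It also gives $\Vert DP(\xi+\zeta)^{-1}DP(\xi)-I\Vert\le C\Lambda_0^4h$, which is the last bound in (b). The bound on the derivative follows from
$$DN_{t,\theta}(\xi)=DP(\xi+\zeta)^{-1}\big[DP(\xi)+h(DV_\theta-DV_{\theta_t^0})(P_t(\xi))\,DP_t(\xi)\big].$$

*(c)* Let $E=g_w^*V_\theta$ with $\pi(w)\ge T^{-\gamma}$. Every letter of $w$ has $2^{-j}\ge T^{-\gamma}\ge h$. Since $h$ is a power of two, its duration is not rounded.

Suppose that a loop begins with $w$ followed by the letter $(\theta,1)$. Let $t$ be one of the $1/(2h)$ layers of this letter. Put $g=e^{\tau V_\theta}\circ g_w$, where $\tau$ is the time elapsed within the letter. A field is invariant under its own flow, so $g^*V_\theta=E$.

By Lemma 1 and (14), both $P_t$ and $P_{t+1}$ are within $C\Lambda_0^2\omega$ of $g$ in $C^1$. Hence $\Vert E_{t,\bar\theta}+2E\Vert_{C^0}\le C\Lambda_0^5\omega$, and layer $t$ carries $E$.

The first $\lfloor Th/\ell\rfloor$ loops always fit into the network, and they are independent. Group them into blocks of $\lceil T^{2\gamma}\rceil$ loops. For large $T$, this gives at least $T^{1/3}/\Lambda$ blocks.

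A loop begins with $w$ and $(\theta,1)$ with probability at least $T^{-\gamma}/(2|\Theta|)$. A given block therefore contains no such loop with probability at most $\exp(-T^\gamma/(2|\Theta|))$. There are at most $T^\gamma$ relevant words of each length, hence at most $\ell T^\gamma$ in total. A union bound over words, weights and blocks completes the proof. ∎

## D. Proof of Theorem 2

We use Theorem 1 and Lemma 2 with $R=1$, and we work on the event in Lemma 2(c). Write $q_s=\hat y_s-y_s$ and
$$\langle q,Y\rangle=\frac1S\sum_sq_s\,[Y(x_{s,0})]_d .$$
The initial predictions have absolute value at most $\lambda\Lambda\omega=T^{-1/15}$, so $J(\boldsymbol\theta^0)\le1$.

If $J(\boldsymbol\theta)\le1$, then $S^{-1}\sum_s|q_s|\le2$. Moreover, the decay term ensures that $\boldsymbol\theta$ differs from $\boldsymbol\theta^0$ in at most $\sqrt T/(2m_-)$ layers.

**Step 1: the effect of one layer.** Let $\boldsymbol\theta$ differ from $\boldsymbol\theta^0$ in at most $\sqrt T/(2m_-)+T^{1/4}$ layers. By Lemma 2 and (∗), any composition of consecutive maps $N_{t,\theta_t}$, possibly followed by $P_T$, is within $C\Lambda T^{-1/6}$ of the identity in $C^1(B_{3/2})$. In particular,
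$$\Vert\xi_{s,t}-x_{s,0}\Vert\le C\Lambda T^{-1/6},\qquad D\Gamma_t=I+O(\Lambda T^{-1/6})\ \text{ on }B_{3/2},$$
where $\Gamma_t=P_T\circ N_{T-1,\theta_{T-1}}\circ\dots\circ N_{t+1,\theta_{t+1}}$.

Replacing $\theta_t$ by $\theta$ changes $\xi_{s,t+1}$ by $h(E_{t,\theta}-E_{t,\theta_t})(\xi_{s,t})+O(\Lambda h^2)$. We have $x_{s,T}=\Gamma_t(\xi_{s,t+1})$ and $\lambda h\Lambda^2T^{-1/6}=\rho T^{-1/20}$. The prediction $\hat y_s$ therefore changes by
$$\lambda h\,[(E_{t,\theta}-E_{t,\theta_t})(x_{s,0})]_d+O(\rho T^{-1/20}).\tag{15}$$

Next, (2) and (13) show that $p_{s,t+1}\cdot\big(f(x_{s,t},\theta)-f(x_{s,t},\theta_t)\big)$ equals
$$-h\,\nabla_s\Phi\cdot D\Gamma_t(\xi_{s,t+1})\,DP_{t+1}(\xi_{s,t+1})^{-1}DP_{t+1}(\xi_{s,t})\,(E_{t,\theta}-E_{t,\theta_t})(\xi_{s,t}).\tag{16}$$
Here $\nabla_s\Phi=(0,\lambda q_s/S)$. If $J(\boldsymbol\theta)\le1$, then the bounds above and Lemma 2(b) give
$$H_t(\theta)-H_t(\theta_t)=-\lambda h\langle q,E_{t,\theta}-E_{t,\theta_t}\rangle-L_t(\theta)+L_t(\theta_t)+O(\rho T^{-1/20}).\tag{17}$$

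**Step 2: descent.** Let $J(\boldsymbol\theta)\le1$, and update $k\le T^{1/4}$ violated layers to obtain $\boldsymbol\theta'$. Each updated layer has $H_t(\theta_t')-H_t(\theta_t)>\rho m_-$.

Apply (15) to the $k$ changes one after another. The loss is quadratic in the predictions, and its second-order term is at most
$$C(k\lambda h\Lambda)^2\le Ck\rho T^{-1/20}.$$
Comparing its first-order term with (17), we obtain for large $T$
$$J(\boldsymbol\theta')-J(\boldsymbol\theta)\le-\sum_t\big[H_t(\theta_t')-H_t(\theta_t)\big]+Ck\rho T^{-1/20}\le-\tfrac12k\rho m_- .$$

Since $0\le J\le1$ along the iteration, the algorithm stops within $2\sqrt T/m_-$ updates. This proves statement 3.

A global minimizer has $J\le J(\boldsymbol\theta^0)\le1$. If one of its layers were violated, updating that layer would decrease $J$. This proves statement 1.

**Step 3: the error at an extremal.** Let $\boldsymbol\theta$ be a $\rho$-extremal with $J\le1$, and let $E\in\mathcal D_T$. At least $T^{2/3}/2$ layers carry $E$, so one of them has $\theta_t=\theta_t^0$. At this layer, (3) and (17) with $\theta=\bar\theta_t^0$ give
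$$2\lambda h\langle q,E\rangle\le3m_+\rho+2\lambda h\Lambda\omega+O(\rho T^{-1/20}).$$
Since $\mathcal D_T$ is symmetric, $|\langle q,E\rangle|\le CT^{-1/12}$. Theorem 1, applied to the field $Y(u,v)=(0,F(u))$, now yields
$$\Big|\frac1S\sum_sq_sF(a_s)\Big|\le C\Vert F\Vert_{C^r}T^{-1/12}.\tag{18}$$

At a layer with $\theta_t\ne\theta_t^0$, use (3) and (17) with $\theta=\theta_t^0$. The decay coefficient is $2\rho$, so
$$\lambda h\langle q,E_{t,\theta_t}\rangle\le-\rho m_-+O(\rho T^{-1/20}).$$
Pass from $\boldsymbol\theta^0$ to $\boldsymbol\theta$ one layer at a time and apply (15), keeping $q$ equal to the final residual. This gives
$$\frac1S\sum_sq_s\hat y_s\le2T^{-1/15}+\sum_{t:\,\theta_t\ne\theta_t^0}\big(-\rho m_-+O(\rho T^{-1/20})\big)\le2T^{-1/15}.\tag{19}$$

Finally, convexity gives
$$(\hat y_s-y_s)^2-(F(a_s)-y_s)^2\le2q_s(\hat y_s-F(a_s)).$$
Averaging over $s$ and using (18) and (19) proves (5). ∎

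## E. Proof of Theorem 3 and Its Consequences

### E.1. Proof of Theorem 3

We work on the event in Lemma 2(c). Since $1\le G\le T^{1/4}$, we have
$$\eta\le1,\qquad G\Lambda^2\omega\le\eta T^{-1/20}.\tag{20}$$

When the sweep reaches layer $t$, all layers from $t$ onward still have their initial weights. By (13), the current outputs are $z_s=P_T(\xi_s)$, where $\xi_s=\xi_{s,t}$. Define
$$\Psi(\xi)=\Phi(P_T(\xi_1),\dots,P_T(\xi_S)).$$
For large $T$ we have $\Lambda\omega\le1/4$. By Lemma 2(a), $\Psi$ then satisfies the bounds in (B2) on $B_{R+1}^S$ with constant $2G$. Formula (16) reduces to the exact identity
$$H_t(\theta)-H_t(\theta_t^0)=-h\Psi'(\xi;E_{t,\theta}).\tag{21}$$

**Every change decreases the cost.** We show by induction that $\xi\in B_{R+1/4}^S$ and $\Psi(\xi)\le2$. At the start, this follows from (B1) and $G\Lambda\omega\le1$.

Changing layer $t$ to $\theta$ replaces each $\xi_s$ by $\xi_s^+=N_{t,\theta}(\xi_s)\in B_{R+1}$. By Lemma 2(b), (21) and (20),
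$$\Psi(\xi^+)-\Psi(\xi)\le h\Psi'(\xi;E_{t,\theta})+3G\Lambda^2h^2\le-\rho m_-+3G\Lambda^2h^2\le-ch\eta,\tag{22}$$
where $c=m_-/(2m_+)$. By (B1), the new outputs lie in $B_R$. Hence $\xi^+\in B_{R+1/4}^S$, which completes the induction.

**A block that starts away from stationarity makes many changes.** Suppose that $|\Phi'(z;E)|>\eta$ for some $E\in\mathcal D_T$ at the start of a block. By symmetry, we may assume that $\Phi'(z;E)>\eta$. Lemma 2(a) gives
$$\Psi'(\xi;E)>\eta-2G\Lambda^2\omega.$$
Moreover, $\xi\mapsto\Psi'(\xi;E)$ is $4G\Lambda$-Lipschitz for the norm $\max_s\Vert\xi_s\Vert$.

Put $n_0=\eta/(32G\Lambda^2h)$, and suppose that fewer than $n_0$ layers of the block are changed. Each $\xi_s$ then moves by at most $n_0\Lambda h$ during the block, so $\Psi'(\xi;E)$ falls by at most $\eta/8$. At every layer of the block that carries $E$, (21) and (20) give
$$H_t(\bar\theta_t^0)-H_t(\theta_t^0)\ge h\big(\tfrac74\eta-6G\Lambda^2\omega\big)>h\eta=\rho m_+ .$$
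All these layers are violated when visited, and so all are changed. There are at least $1/(2h)\ge n_0$ of them, a contradiction.

The block thus makes at least $n_0$ changes. By (22), it decreases the cost by at least
$$n_0\,ch\eta=\frac{cT^{-1/4}}{32\Lambda^2}.$$

**Conclusion.** If this happened in every block, the total decrease would be at least $cT^{1/30}/32$. For large $T$ this exceeds $2$, which is impossible. At the start of some block, we therefore have $|\Phi'(z;E)|\le\eta$ for all $E\in\mathcal D_T$. Since $z\in B_R^S$, Theorem 1 gives
$$|\Phi'(z;Y)|\le(C\eta+G/T)\Vert Y\Vert_{C^r}.$$
As $G/T\le\eta$, this proves (6). ∎

### E.2. Proof of Corollary 1

For numbers $c_s\ge0$, let $\nu_s=e^{\beta c_s}/\sum_{s'}e^{\beta c_{s'}}$. These weights form the gradient of the soft maximum, which is nonnegative. Both $\operatorname{smax}_sc_s$ and $\sum_s\nu_sc_s$ lie between $\max_sc_s-\beta^{-1}\log S$ and $\max_sc_s$. For the second quantity, this follows because the entropy of $\nu$ is at most $\log S$. Our choice of $\beta$ gives $\beta^{-1}\log S\le\varepsilon^2/4$.

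The cost (7) is at most $1$ at the inputs. If $\Phi\le2$, then $(v_s-y_s)^2\le3$ and $\mu\Vert u_s-a_s\Vert^2\le3$ for all $s$. Thus (B1) holds with $R=4$.

On $B_6$, the function $\mu\Vert u-a_s\Vert^2$ has gradient at most $14\mu$ and Hessian at most $2\mu$. The corresponding bounds for $(v-y_s)^2$ are $14$ and $2$. The map $c\mapsto\nu$ is $2\beta$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence (B2) holds with $G=400\beta\mu^2$.

The assumed lower bound on $T$ ensures that $T\ge T_0$ and $G\le T^{1/4}$. Let $z$ be given by Theorem 3. Choose a field $Y$ that equals $(0,v-F(u))$ on $B_4$ and has $\Vert Y\Vert_{C^r}\le CM$. We have
$$|F(u_s)-y_s|\le M\sqrt{3/\mu}+\varepsilon/8=\varepsilon/4 .$$
With $q_s=v_s-y_s$ and $\nu_s\propto e^{\beta q_s^2}$, it follows that
$$\Phi'(z;Y)=2\sum_s\nu_sq_s(v_s-F(u_s))\ge\sum_s\nu_sq_s^2-\frac{\varepsilon^2}{16}\ge\max_sq_s^2-\frac{\varepsilon^2}2 .$$
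By (6), the left side is at most $CM\sqrt G\,T^{-1/8}$. This is at most $\varepsilon^2/2$ when the constant in the lower bound on $T$ is large enough. ∎

### E.3. Proof of Remark 1

Take $S=|\Theta|+1$ distinct inputs. There is a nonzero vector $(c_s)$ with $\sum_sc_s[V_\theta(x_{s,0})]_d=0$ for all $\theta$. Choose labels with $\max_s|y_s|=1$ such that $y_se^{\beta y_s^2}$ is proportional to $c_s$. At the inputs, the derivative of (7) along every $V_\theta$ is then zero. Fix $M$ by choosing a smooth interpolant of these labels. Constants below may depend on this data set.

With independent uniform weights, (A2) makes $(P_t(x_{s,0}),DP_t(x_{s,0}))$ a martingale. By (A1), its mean square distance from $(x_{s,0},I)$ is $O(Th^2)=O(T^{-1/3})$. By Doob's inequality, with probability tending to one this distance is at most $T^{-1/7}$ for all $s$ and $t$.

On this event, every co-state is within $O(T^{-1/7})$ of $-\nabla_s\Phi$ evaluated at the inputs. All differences $H_t(\theta)-H_t(\theta_t)$ are therefore $O(hT^{-1/7})=o(\rho)$. No layer is violated, and the predictions are $O(T^{-1/7})$. ∎

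## References

Agrachev, A. and Sarychev, A. Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.*, 28, 2022.

Barboni, R., Peyré, G., and Vialard, F.-X. On global convergence of ResNets: from finite to infinite width using linear parameterization. *NeurIPS*, 2022.

Cai, Y. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. *ICML*, 2024.

Cheng, J., Li, Q., Lin, T., and Shen, Z. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

Chernousko, F. L. and Lyubushin, A. A. Method of successive approximations for solution of optimal control problems. *Optimal Control Appl. Methods*, 3, 1982.

Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Coron, J.-M. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems*, 5, 1992.

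Cuchiero, C., Larsson, M., and Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2, 2020.

DeWitt, J. and Dolgopyat, D. Conservative coexpanding on average diffeomorphisms. Preprint, 2025.

Du, S., Lee, J., Li, H., Wang, L., and Zhai, X. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

Gassiat, P. and Suciu, F. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.

Halkin, H. A maximum principle of the Pontryagin type for systems described by nonlinear difference equations. *SIAM J. Control*, 4, 1966.

Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.

Huang, F., Ash, J., Langford, J., and Schapire, R. Learning deep ResNet blocks sequentially using boosting theory. *ICML*, 2018.

Lasota, A. and Yorke, J. A. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 186, 1973.

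Li, H., De, S., Xu, Z., Studer, C., Samet, H., and Goldstein, T. Training quantized nets: a deeper understanding. *NeurIPS*, 2017.

Li, Q., Chen, L., Tai, C., and E, W. Maximum principle based algorithms for deep learning. *J. Mach. Learn. Res.*, 18, 2018.

Li, Q. and Hao, S. An optimal control approach to deep learning and applications to discrete-weight neural networks. *ICML*, 2018. arXiv:1803.01299.

Li, Q., Lin, T., and Shen, Z. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*, 25, 2023.

Ruiz-Balet, D. and Zuazua, E. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65, 2023.

Sakawa, Y. and Shindo, Y. On global convergence of an algorithm for optimal control. *IEEE Trans. Automat. Control*, 25, 1980.

Scagliotti, A. Deep learning approximation of diffeomorphisms via linear-control systems. *Math. Control Relat. Fields*, 13, 2023.

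Sontag, E. D. Control of systems without drift via generic loops. *IEEE Trans. Automat. Control*, 40, 1995.

Sussmann, H. J. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180, 1973.
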